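# How nested is a random network? The limit law of the optimal nestedness cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reordering the rows and columns of an interaction matrix makes it look nested even when its entries are pure noise. The outcome of nestedness maximization must therefore be judged against the outcome on a random matrix. Here we compute this reference for the quadratic assignment cost of Mariani, Mazzilli, Patelli and Morone. We assume independent entries with a fixed common law, bounded or Gaussian, and two dimensions that grow with bounded ratio. We prove that the optimal cost is asymptotically normal, and give both its centering and its variance in closed form. The centering contains a skewness term as large as the fluctuations, so binary and Gaussian matrices with the same mean and variance generally have different null laws. For binary networks of fixed connectance we obtain an asymptotically exact significance test that needs no randomized matrices.

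## I. Introduction

Nestedness is usually measured after a matrix has been packed, that is, after its rows and columns have been ordered to push the interactions into one corner [1]. Mariani, Mazzilli, Patelli and Morone [2] formulated this nestedness maximization problem (NMP) as a Quadratic Assignment Problem (QAP). They derived mean-field equations for it and reported optimized costs for 47 mutualistic networks.

Those costs raise a question: how low would they be if the networks had no structure? An optimizer that chooses among $N!\,M!$ layouts exploits accidental correlations, and so produces some nestedness itself. To subtract this contribution, one must locate the ground state energy of a bipartite spin glass on permutations with an error smaller than its standard deviation. Leading-order asymptotics cannot do this. For a matrix of side $n$, the cost has order $n^4$ and the gain from optimization has order $n^{7/2}$, while the fluctuations have order $n^3$.

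Here we determine the optimal cost through order $n^3$, for matrices of bounded aspect ratio with i.i.d. bounded or Gaussian entries. We know of no earlier limit law with explicit centering for the optimum of a random QAP of this kind. Earlier results, and the techniques we borrow, are discussed in Supplementary Information Sec. VI.

## II. Problem formulation

Let $A$ be an $N\times M$ matrix, and let $r$ and $c$ range over permutations of $\{1,\dots,N\}$ and $\{1,\dots,M\}$. The optimal cost of Ref. [2] is
$$E^*=\min_{r,c}\sum_{i,a}A_{ia}r_ic_a .$$

**Assumptions.** The entries of $A$ are i.i.d. with a fixed law, either bounded or Gaussian. It has mean $\mu$, variance $\sigma^2>0$ and third central moment $\mu_3$. We let $n=\min(N,M)\to\infty$ with $\max(N,M)/n$ bounded.

A binary network of connectance $p\in(0,1)$ has $\mu=p$, $\sigma^2=p(1-p)$ and $\mu_3/\sigma^2=1-2p$.

Put $\nu_N^2=N(N+1)(2N+1)/6$ and $W_{ia}=(\mu-A_{ia})/\sigma$. Let $\mathcal X$ be the set of pairs of unit vectors $(r/\nu_N,c/\nu_M)$. Then
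$$E^*=\mu\frac{N(N+1)M(M+1)}4-\sigma\nu_N\nu_M\,H^*(W),\qquad H^*(W)=\max_{(x,y)\in\mathcal X}x^\top Wy. \tag{1}$$

## III. Solving the random NMP

Define
$$\bar E=\mu\frac{N(N+1)M(M+1)}4-\frac{\sigma}{2\sqrt\pi}\Big[N(N-1)\nu_M+M(M-1)\nu_N\Big]+\frac{3\mu_3}{16\pi\sigma^2}(NM)^{3/2}. \tag{2}$$

**Theorem 1.** *Under the assumptions of Sec. II,*
$$\frac{3\,(E^*-\bar E)}{\sigma\,(NM)^{3/2}}\Longrightarrow\mathcal N(0,V),\qquad V=1-\frac{3(2-\sqrt3)}{\pi}=0.7441\ldots$$

The three terms of Eq. (2) are the mean cost of a fixed layout, the gain from optimization, and a skewness correction. Much of the variance comes from the total number of links, and disappears when the connectance is estimated from the data.

**Corollary.** *Let $A$ be binary with fixed $p\in(0,1)$, let $\hat p$ be its observed connectance, and let $\bar E(\hat p)$ be Eq. (2) evaluated at $\hat p$. With $V_0=V-9/16=0.1816\ldots$,*
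$$\mathcal Z=\frac{3\,(E^*-\bar E(\hat p))}{\sqrt{V_0\,\hat p(1-\hat p)}\,(NM)^{3/2}}\Longrightarrow\mathcal N(0,1). \tag{3}$$

At $p=0.1$, omitting the skewness term would shift $\mathcal Z$ by about $1.1$, however large the network.

The proof replaces permutations by a smooth problem. Let $\Phi$ be the standard normal distribution function, and set
$$\eta=\sqrt3\,\Phi,\qquad w=\frac{\sqrt3}{2\sqrt\pi}.$$
Define $I$ on $[0,\sqrt3]$ by $I(\eta(g))=\eta'(g)$, with $I=0$ at the endpoints. On the box $[0,\sqrt{3/N}]^N\times[0,\sqrt{3/M}]^M$, which contains $\mathcal X$, let
$$L(x,y)=x^\top Wy+\sum_i\frac{I(\sqrt Nx_i)}{\sqrt N}+\sum_a\frac{I(\sqrt My_a)}{\sqrt M}-\frac w2\Big(\sqrt M\|x\|^2+\sqrt N\|y\|^2\Big). \tag{4}$$
Write $x_i=\eta(g_i)/\sqrt N$ and $y_a=\eta(g_a)/\sqrt M$. The stationary points satisfy
$$g_i=\sum_a\frac{W_{ia}\eta(g_a)}{\sqrt M}-w\sqrt{\frac MN}\,\eta(g_i),\qquad g_a=\sum_i\frac{W_{ia}\eta(g_i)}{\sqrt N}-w\sqrt{\frac NM}\,\eta(g_a). \tag{5}$$
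As in Ref. [2], the score of a species depends on the ranks of its partners. The subtracted terms are Onsager reaction terms [3], which remove the effect of a species on itself through those partners.

**Theorem 2.** *Under the assumptions of Sec. II, there is a constant $C$ such that the following holds with probability tending to one. The function $L$ has a unique maximizer, whose fields solve Eq. (5). Ranking rows and columns by increasing field gives a cost at most $E^*+n^{17/6}\log^Cn$. Every optimal ranking differs from this one by at most $n^{2/3}\log^Cn$ positions in root mean square.*

The proofs occupy Secs. VII–X. We first solve the Gaussian case. We then show that $L$ has a single, strongly concave summit, also for non-Gaussian entries, and that rounding this summit costs less than the fluctuations. Finally we follow the summit as Gaussian entries are deformed into the given ones.

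## IV. Numerical results

The table evaluates Eq. (3) on four networks, with the best cost reported in Ref. [2] in place of $E^*$. That cost is an upper bound on $E^*$, so the exact scores can only be lower.

| Network | $N\times M$ | $\hat p$ | Reported cost | $\bar E(\hat p)$ | Null s.d. | $\mathcal Z$ |
|---|---|---|---|---|---|---|
| M-PL-001 | 84 × 101 | 0.043 | 125042 | 332900 | 22400 | −9.3 |
| M-PL-010 | 31 × 76 | 0.194 | 97454 | 180200 | 6420 | −12.9 |
| M-PL-033 | 13 × 34 | 0.319 | 8648 | 10850 | 615 | −3.6 |
| M-PL-036 | 10 × 12 | 0.250 | 452 | 515 | 81 | −0.8 |

These values are only illustrative, since we have not assessed the accuracy of the limit law at such sizes. The null model also treats all species alike, so a low score may reflect heterogeneous degrees alone.

## V. Conclusions

For i.i.d. bounded or Gaussian matrices of bounded aspect ratio, the nestedness produced by optimization has an explicit Gaussian limit law. It depends on the entries through their first three moments.

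Our results do not cover vanishing connectance or null models that fix the degrees. We also do not prove that iterating Eq. (5), or the algorithm of Ref. [2], finds the optimum.

---

# Supplementary Information

## VI. Related works

### A. Null models and random assignment

Payrató-Borràs et al. [4] computed null moments of nestedness indices in maximum-entropy ensembles, without a global optimization over layouts. For random QAPs, the ratio of the best and worst costs tends to one [5]. Rhee [6] found the order of the optimum for centered entries, and Ref. [7] gives a statistical-mechanics treatment. A central limit theorem for the linear assignment problem appears in Ref. [8].

### B. Spin glasses

Limiting free energies of non-convex multi-species models were identified in Refs. [9]. Huang and Sellke [10] described spherical models whose landscapes have a single summit. The energy formulas in these works are of leading order. Gaussian fluctuations around the mean, for spin glasses in a field, were proved in Ref. [11].

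### C. Techniques

Matching the Slepian–Chevet–Gordon bound [12] by an iteration, at leading order, is the method of Montanari and Richard [13]. Sequential conditioning is due to Bolthausen, and we use it in a form close to Lu's [14]. Celentano [15] proved local convexity by applying a comparison inequality after such conditioning.

We also use leave-one-out expansions as in Ref. [16], and Lindeberg's method as in Ref. [17]. Third-moment shifts are known for outlying eigenvalues of deformed Wigner matrices [18].

## VII. Derivation for Gaussian matrices

### Preliminaries

We write $Z$ for a standard normal variable, $G$ for a standard Gaussian $N\times M$ matrix, and $N_1=N$, $N_2=M$. Constants $C$ may change from line to line. We have $\eta''(g)=-g\eta'(g)$. For functions evaluated at $Z$,
$$\mathbb E\eta^2=1,\quad \mathbb E\eta'=2\mathbb EZ^2\eta'=w,\quad \mathbb E\eta'^2=2\mathbb EZ\eta\eta'=\kappa:=\frac{\sqrt3}{2\pi},\quad \mathbb E\eta\eta'=\frac3{4\sqrt\pi}. \tag{6}$$
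For standard normals of correlation $q$,
$$\psi(q):=\mathbb E\,\eta(Z)\eta(Z')=\frac34+\frac3{2\pi}\arcsin\frac q2 .$$
Thus $\psi(1)=1$ and $0<\psi'\le\kappa$ on $[0,1]$.

The function $\Lambda(g)=\sqrt3\,\mathbb E\max(g,Z)=g\eta(g)+\eta'(g)$ has derivative $\eta$, and
$$\mathbb E\Lambda(\lambda Z)=w\sqrt{2+2\lambda^2},\qquad \operatorname{Var}\Lambda(Z)=\int_0^1\psi=\frac{1+V}2 .$$
Since $I'(\eta(g))=-g$ and $I''=-1/I\le-1$,
$$D(u,g):=\Lambda(g)-ug-I(u)=\int_{\eta^{-1}(u)}^g(\eta(s)-u)\,ds\ \ge\ \tfrac12(u-\eta(g))^2. \tag{7}$$

We use Slepian's inequality in the following form [12]. For any deterministic bounded set of pairs $(u,v)$ and any deterministic shift $\varphi(u,v)$,
$$\sup\big[u^\top Gv+\|u\|\|v\|Z+\varphi\big]\ \le_{\rm st}\ \sup\big[\|v\|\langle u,g_1\rangle+\|u\|\langle v,g_2\rangle+\varphi\big]. \tag{8}$$
Here $G,Z,g_1,g_2$ are independent standard Gaussians, and $\le_{\rm st}$ is stochastic order.

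### A representation of the matrix

Let $q_0=0$, $q_s=\psi(q_{s-1})$ and $\gamma_s=\sqrt{q_s-q_{s-1}}>0$. Then $1-q_s\le\kappa^s$. Take independent standard Gaussian vectors $g_j^s\in\mathbb R^{N_j}$. Put $m_j^0=0$ and, coordinatewise,
$$m_j^s=N_j^{-1/2}\,\mathbb E_Z\,\eta\Big(\sum_{l<s}\gamma_lg_j^l+\sqrt{1-q_{s-1}}\,Z\Big).$$
For $s\ge1$ this is a martingale with $\mathbb E\|m_j^s\|^2=q_s$.

Let $e_j^1,e_j^2,\dots$ be its Gram–Schmidt orthonormalization, completed by a fixed rule in degenerate cases. Let $\Pi_j^s$ project onto the first $s$ of these vectors. Both $e_j^s$ and $\Pi_j^s$ depend only on $g_j^1,\dots,g_j^{s-1}$. With further independent standard Gaussians $Z_s$ and $G'$, the matrix
$$G=\sum_{s\le T}\Big[(1-\Pi_1^s)g_1^s\,e_2^{s\top}+e_1^s\,g_2^{s\top}(1-\Pi_2^s)+Z_s\,e_1^se_2^{s\top}\Big]+(1-\Pi_1^T)G'(1-\Pi_2^T) \tag{9}$$
is standard Gaussian. Indeed, condition on the steps before $s$. By backward induction on $s$, the remaining terms form a standard Gaussian on $\ker\Pi_1^{s-1}\otimes\ker\Pi_2^{s-1}$.

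**Lemma 1.** $\mathbb E\|m_j^s-m_j^{s-1}-\gamma_se_j^s\|^2\le Cs/n$.

**Proof.** The increment $d=m_j^s-m_j^{s-1}$ has i.i.d. coordinates bounded by $C/\sqrt n$, and $\mathbb E\|d\|^2=\gamma_s^2$. Hence $\operatorname{Var}\|d\|^2\le C\gamma_s^2/n$, which gives $\mathbb E(\|d\|-\gamma_s)^2\le C/n$.

For $s\ge2$ the coordinates are conditionally independent and centered, given the variables that determine $\Pi_j^{s-1}$. Hence $\mathbb E\|\Pi_j^{s-1}d\|^2\le Cs/n$. The claim follows because $(1-\Pi_j^{s-1})d$ is a nonnegative multiple of $e_j^s$. ∎

### The Gaussian limit law

Set
$$\omega_N=\frac{N(N-1)}{2\sqrt\pi\,\nu_N},\qquad \omega=\omega_N+\omega_M,\qquad S(W)=\frac{\sum_{i,a}W_{ia}}{\sqrt{NM}}.$$

**Proposition 1.** *We have $0\le\omega-\mathbb EH^*(G)\le Cn^{-1/2}\log^3n$. Moreover,*
$$H^*(G)-\omega\Rightarrow\mathcal N(0,V),\qquad H^*(G)-\tfrac34S(G)-\omega\Rightarrow\mathcal N(0,V_0).$$

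**Proof.** By Eq. (8), $H^*(G)+Z\le_{\rm st}X_N+X_M$, where the two summands are independent and
$$X_N=\nu_N^{-1}\max_r\sum_ir_ig_i=\nu_N^{-1}\Big(\sum_ig_i+\sum_{i<i'}\max(g_i,g_{i'})\Big).$$
This variable has mean $\omega_N$. By Hoeffding's central limit theorem for U-statistics, $X_N-\omega_N\Rightarrow\mathcal N(0,\operatorname{Var}\Lambda(Z))$.

For the lower bound take $T=\lceil\log n\rceil$, so that $1-q_T\le1/n$. Define the standard Gaussian vectors
$$h_j=\sum_{s\le T}\gamma_sg_j^s+\sqrt{1-q_T}\,g_j^{T+1},$$
and let $(x_1,x_2)\in\mathcal X$ be ordered like $(h_1,h_2)$. Uniform order statistics have variance $O(1/n)$, so
$$\mathbb E\big\|x_j-\eta(h_j)/\sqrt{N_j}\big\|^2\le C/n. \tag{10}$$
Also $\mathbb E\|\eta(h_j)/\sqrt{N_j}-m_j^T\|^2=1-q_T$. Lemma 1 therefore gives $\mathbb E\|x_j-\sum_s\gamma_se_j^s\|^2\le CT^3/n$. Expanding the square,
$$\sum_{s\le T}\gamma_s\,\mathbb E\langle x_j,e_j^s\rangle\ge1-CT^3/n .$$

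The variables of the two sides are independent, so Eq. (9) yields the exact identity
$$\mathbb E\,x_1^\top Gx_2=\sum_{s\le T}\mathbb E\langle x_1,(1-\Pi_1^s)g_1^s\rangle\;\mathbb E\langle x_2,e_2^s\rangle+(1\leftrightarrow2).$$
Since $\mathbb E[g_1^s\mid h_1]=\gamma_sh_1$, we have $\mathbb E\langle x_1,g_1^s\rangle=\gamma_s\omega_N$.

Given $g_1^1,\dots,g_1^{s-1}$, the vector $\eta(h_1)/\sqrt N-m_1^s$ has independent centered coordinates. Together with Eq. (10), this gives $\mathbb E\|\Pi_1^s(x_1-m_1^s)\|^2\le Cs/n$. Consequently
$$|\mathbb E\langle x_1,\Pi_1^sg_1^s\rangle|=|\mathbb E\langle\Pi_1^s(x_1-m_1^s),\Pi_1^sg_1^s\rangle|\le Cs/\sqrt n .$$
Summing over $s$, we get $\mathbb EH^*(G)\ge\omega-CT^3/\sqrt n$.

For stochastically ordered variables, the Wasserstein-1 distance equals the difference of the means. Thus $H^*(G)+Z-\omega\Rightarrow\mathcal N(0,1+V)$, and dividing characteristic functions removes $Z$.

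Finally, let $G_0$ be $G$ minus its average entry. Then $H^*(G)=(\frac34+o(1))S(G)+H^*(G_0)$, and the two terms are independent. A second division gives the last claim. ∎

## VIII. The landscape of the relaxed problem

From now on $L$ is built from $W^t=\sqrt t\,W+\sqrt{1-t}\,G$, with $G$ independent of $W$. All estimates are uniform in $t\in[0,1]$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/n$.

We use two standard facts [19]. First, $\|W^t\|\le C\sqrt n$ w.o.p. and in mean square. Second, every convex function $F$ that is 1-Lipschitz in Frobenius norm satisfies
$$\mathbb P\big(|F(W^t)-\mathbb EF(W^t)|>s\big)\le Ce^{-s^2/C}. \tag{11}$$
This follows from Gaussian concentration in $G$ and Talagrand's inequality in $W$.

Write $z=(x,y)$ and $L^*=\max L$. On $\mathcal X$ we have $L=x^\top W^ty+b$ for a deterministic $b\sim\frac w2(\sqrt N+\sqrt M)$. Hence $L^*\ge H^*+b$. Put $L_0=\frac{3w}2(\sqrt N+\sqrt M)$.

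**Lemma 2.** *Fix $K$. Consider the supremum of $x^\top W^ty+u^\top W^tv+\varphi(x,y,u,v)$ over a deterministic set of vectors with entries bounded by $K/\sqrt n$. Replacing $W^t$ by $G$ changes its expectation by $O_K(n^{1/3}\log n)$, uniformly in the set and in the deterministic shift $\varphi$.*

**Proof.** Round the vectors in the bilinear terms to the grid $n^{-1}\mathbb Z$, and maximize $\varphi$ over each cell. This costs $O_K(1)$ in expectation and leaves $e^{O_K(n\log n)}$ points.

Replacing the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ costs $O_K(n\log n/\beta)$. The third derivative of this function in one matrix entry is $O_K(\beta^2n^{-3})$. The first two moments of the entries agree, so exchanging them one at a time costs $O_K(\beta^2/n)$ in total. Take $\beta=n^{2/3}$. ∎

**Proposition 2.** *There are constants $r_0,c_0>0$ such that w.o.p. $L$ has a unique maximizer $\hat z$, which is interior, and:*

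1. *$-\nabla^2L\succeq c_0\sqrt n$ at all interior points within distance $r_0$ of $\hat z$.*
2. *$L\le L^*-c_0\sqrt n$ at distance at least $r_0/2$ from $\hat z$.*
3. *$\operatorname{dist}(\hat z,\mathcal X)=o(1)$.*

**Proof.**

*Step 1: localization for $G$.* Fix $T$ in Eq. (9). For $v\in\mathbb R^M$ define
$$\alpha(v)=\big(\langle v,e_2^1\rangle,\dots,\langle v,e_2^T\rangle,\|(1-\Pi_2^T)v\|\big),\qquad \zeta_1(v)=\sum_{s\le T+1}\alpha_s(v)g_1^s .$$
Define $\alpha(u)$ and $\zeta_2(u)$ symmetrically for $u\in\mathbb R^N$.

Condition on the $g_j^s$ with $s\le T$, and apply Eq. (8) to $G'$. The terms $\Pi_j^sg_j^s$ and $Z_s$ in Eq. (9) are $O_{\mathbb P}(1)$. So, in proving upper bounds in probability over bounded sets, we may replace $u^\top Gv$ by
$$Y(u,v)=\langle u,\zeta_1(v)\rangle+\langle v,\zeta_2(u)\rangle$$
at a cost $O_{\mathbb P}(1)$. The set and the shift may depend on the conditioning.

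Let $L_Y$ be $L$ after this replacement. Use Eq. (7) and the law of large numbers, which holds uniformly over bounded $\alpha\in\mathbb R^{T+1}$. They give
$$L_Y\le\sqrt N\Big[w\sqrt{2+2\|y\|^2}-\frac w2\|y\|^2-\frac12\Big\|x-\frac{\eta(\zeta_1(y))}{\sqrt N}\Big\|^2\Big]+(\text{symmetric term})+o_{\mathbb P}(\sqrt n). \tag{12}$$
The first two terms in the bracket sum to at most $3w/2$, with equality only at $\|y\|=1$. Together with Proposition 1, this gives $L^*=L_0+o_{\mathbb P}(\sqrt n)$.

Now suppose $L_Y(z)\ge L_0-2\delta\sqrt n$. Let $\mathbf Z$ be standard Gaussian in $\mathbb R^{T+1}$, and let $\mathsf m_s(\mathbf Z)$ be the function that gives a coordinate of $\sqrt{N_j}\,m_j^s$. By Eq. (12) and Lemma 1, the following equations hold up to $O(\sqrt\delta)+o_{\mathbb P}(1)$:
$$|\alpha(x)|=|\alpha(y)|=1,\qquad \alpha_s(x)=F_s(\alpha(y)),\qquad \alpha_s(y)=F_s(\alpha(x))\qquad(s\le T),$$
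where $F_s(\alpha)=\gamma_s^{-1}\mathbb E[\eta(\alpha\cdot\mathbf Z)(\mathsf m_s-\mathsf m_{s-1})]$.

If $|\alpha|=1$ and $\alpha_l=\gamma_l$ for $l<s$, then $\eta(\alpha\cdot\mathbf Z)$ has conditional mean $\mathsf m_s$ given the first $s-1$ coordinates. Hence $F_s(\alpha)=\gamma_s$. By induction, the exact equations force both coefficient vectors to equal $(\gamma_1,\dots,\gamma_T,\sqrt{1-q_T})$. By compactness, approximate solutions are close to this vector.

Put $h_j^\circ=q_T^{-1/2}\sum_{s\le T}\gamma_sg_j^s$ and $z^\circ=(\eta(h_j^\circ)/\sqrt{N_j})_{j=1,2}$. As in Eq. (10), $\operatorname{dist}(z^\circ,\mathcal X)=o_{\mathbb P}(1)$. Given $\varepsilon>0$, choose $T$ large and then $\delta$ small. By Eq. (12) and the comparison, with probability tending to one,
$$L(z)\le L_0-\delta\sqrt n\quad\text{whenever }\|z-z^\circ\|\ge\varepsilon. \tag{13}$$

*Step 2: localization for $W^t$.* Apply Lemma 2 and Eq. (11) to the three quantities
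$$L^*,\qquad \sup_{\|z-z'\|\ge3\varepsilon}[L(z)+L(z')],\qquad \sup_{\operatorname{dist}(z,\mathcal X)\ge2\varepsilon}L(z).$$
We obtain $L^*=L_0+o(\sqrt n)$ w.o.p. We also obtain that for every $\varepsilon>0$ there is $\delta'>0$ such that, w.o.p.,
$$\{L\ge L^*-\delta'\sqrt n\}\ \text{has diameter at most }3\varepsilon\text{ and lies within }2\varepsilon\text{ of }\mathcal X. \tag{14}$$

*Step 3: reduction of the curvature bound.* Write $I_i=I(\sqrt Nx_i)$ and $I_a=I(\sqrt My_a)$. The Hessian form is $Q_z(u,v)=2u^\top W^tv-P_z(u,v)$, where
$$P_z(u,v)=\sum_i\Big(\frac{\sqrt N}{I_i}+w\sqrt M\Big)u_i^2+\sum_a\Big(\frac{\sqrt M}{I_a}+w\sqrt N\Big)v_a^2 .$$
For a small $\lambda\in(0,1)$, let $\Xi$ be the supremum of $L(z)+\lambda Q_z(u,v)$ over interior $z$ and unit vectors $(u,v)$.

Lemma 2 does not apply directly, because $(u,v)$ may have large entries. Split $(u,v)$ into the part $(u^\sharp,v^\sharp)$ formed by entries of modulus above $K/\sqrt n$, and the remainder $(u^\flat,v^\flat)$. The first part has at most $n/K^2$ entries. Round them toward zero to multiples of $n^{-1/2}$. This moves $(u,v)$ by at most $1/K$ and does not increase $P_z$.

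After scaling by $\sqrt n$, the rounded part is an integer vector of $\ell_1$ norm at most $n/K$. It therefore takes at most $e^{Cn\log K/K}$ values. By Eq. (11), at a cost $C\sqrt{n\log K/K}$ in $\mathbb E\Xi$, it suffices to bound the expected supremum for each fixed value of $(u^\sharp,v^\sharp)$.

For such a value, $u^{\sharp\top}W^tv^\sharp$ is $O(1)$ in mean square. The vectors $\xi_1=W^tv^\sharp$ and $\xi_2=(W^t)^\top u^\sharp$ each have i.i.d. centered subgaussian entries, with variances $\|v^\sharp\|^2$ and $\|u^\sharp\|^2$.

Resample the rows and columns of $W^t$ in the support of $(u^\sharp,v^\sharp)$. This leaves $u^{\flat\top}W^tv^\flat$ unchanged. It changes $x^\top W^ty$, uniformly on the box, by $O(\sqrt n/K)$ in expectation. The new matrix is independent of $(\xi_1,\xi_2)$, so Lemma 2 lets us replace it by an independent $G$. It remains to bound $\sup[L+\lambda\tilde Q_z]$, where $L$ is now built from $G$ and
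$$\tilde Q_z=2u^{\flat\top}Gv^\flat+2\langle u^\flat,\xi_1\rangle+2\langle v^\flat,\xi_2\rangle-P_z(u,v).$$

*Step 4: the curvature bound.* Restrict to $\|z-z^\circ\|\le\varepsilon$, and replace $u^{\flat\top}Gv^\flat$ by $Y(u^\flat,v^\flat)$. The field acting on $u^\flat$ is then $\zeta=\zeta_1(v^\flat)+\xi_1$.

For fixed coefficients $\alpha$, a coordinate of $\zeta$ has variance $\|v\|^2$. It equals $\rho h^\circ_{1,i}$, for some $\rho$, plus an independent centered variable. By Eq. (6),
$$\mathbb E[\eta'(h^\circ_{1,i})\zeta_i^2]=w\big(\|v\|^2-\rho^2/2\big)\le w\|v\|^2 .$$
Apply the uniform law of large numbers. Then replace $\eta'(h^\circ_{1,i})$ by $I_i$, using the Cauchy–Schwarz inequality and the uniform continuity of $I$. This gives
$$\frac1N\sum_iI_i\zeta_i^2\le w\|v\|^2+o_\varepsilon(1)+o_{\mathbb P}(1).$$
The term $o_\varepsilon(1)$ vanishes with $\varepsilon$ uniformly in $T$ and $K$, because the fourth moment of $\zeta_i$ is bounded independently of both.

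With $\theta_j=1+\sqrt{n/N_j}\le2$, use
$$2\langle u^\flat,\zeta\rangle\le\frac{\sqrt N}{\theta_1}\sum_i\frac{u_i^2}{I_i}+\frac{\theta_1}{\sqrt N}\sum_iI_i\zeta_i^2$$
and its counterpart for $v^\flat$. The total coefficient of $u_i^2$ in the resulting bound on $\tilde Q_z$ is
$$-\sqrt n\Big(\frac1{\theta_1I_i}-w\Big)\le-\sqrt n\Big(\frac1{2\eta'(0)}-w\Big)<-0.23\sqrt n .$$
The same bound holds for $v_a^2$. Fix $\varepsilon$ small. For $K\ge10$ we obtain $\tilde Q_z\le-\sqrt n/6$ on this neighborhood, with probability tending to one, uniformly in $(u^\sharp,v^\sharp)$.

Outside the neighborhood, use Eq. (13) and $\tilde Q_z\le C\sqrt n$. For a small $\lambda$ independent of $K$, this gives
$$\mathbb E\sup[L+\lambda\tilde Q_z]\le L_0-\lambda\sqrt n/6+o(\sqrt n).$$
Now take $K$ large. By Step 3 and Eq. (11), $\Xi\le L_0-\lambda\sqrt n/10$ w.o.p.

Hence $-\nabla^2L\succeq\sqrt n/20$ wherever $L\ge L_0-\lambda\sqrt n/20$. When $\|W^t\|\le C\sqrt n$, the functions $L/\sqrt n$ are equicontinuous. This superlevel set therefore contains all points of the box within a fixed distance $r_0$ of any maximizer, which proves item 1.

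Items 2 and 3 follow from Eq. (14). Maximizers are interior because $I$ has infinite inward slope at its endpoints. Uniqueness follows from items 1 and 2. ∎

## IX. From the relaxed solution to rankings

Write $\tilde O(a_n)$ for a quantity bounded by $a_n\log^Cn$, w.o.p. if it is random. Let $k$ range over rows and columns, and let $N_k$ be the size of the side containing $k$. Define
$$J=\begin{pmatrix}-w\sqrt M&W^t\\(W^t)^\top&-w\sqrt N\end{pmatrix},\qquad z_k(g)=\frac{\eta(g_k)}{\sqrt{N_k}},\qquad \Delta=\operatorname{diag}\frac{\eta'(g_k)}{\sqrt{N_k}} .$$
Then $\nabla L=Jz(g)-g$ and $-\nabla^2L=\Delta^{-1}-J$. From now on $g,x,y$ refer to the maximizer, so $g=Jz(g)$.

Put $R=(\Delta^{-1}-J)^{-1}$ and $\Gamma=\Delta^{-1}R=1+JR$. By Proposition 2, w.o.p.,
$$\|R\|\le C/\sqrt n,\qquad\|\Gamma\|\le C. \tag{15}$$
For two points $z'=z(g')$ and $z''=z(g'')$ in the ball of strong concavity,
$$\sqrt n\,\|z'-z''\|+\|g'-g''\|\le C\,\|\nabla L(z')-\nabla L(z'')\|. \tag{16}$$

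### Changing one entry

The curvature bound and the gap in Proposition 2 persist while one entry of $W^t$ ranges over $[-\log n,\log n]$. The maximizer is then a smooth function of that entry. Let $\partial$ denote the derivative in entry $(i,a)$, and let $\mathbf 1_k$ be a coordinate vector. Then
$$\partial L^*=x_iy_a,\qquad \partial g=\Gamma(y_a\mathbf 1_i+x_i\mathbf 1_a). \tag{17}$$
More generally,
$$\partial^lg=\Gamma\big[J(\partial^lz-\Delta\partial^lg)+l(\partial J)\partial^{l-1}z\big],$$
and the right side involves only lower derivatives. By induction, for $1\le l\le4$,
$$\|\partial^lg\|\le Cn^{-l/2},\qquad|\partial^lL^*|\le Cn^{-(l+1)/2}. \tag{18}$$

### Removing one row

Define
$$d_1=\frac{w\sqrt M-\sum_aR_{aa}}{\sqrt N},\qquad d_2=\frac{w\sqrt N-\sum_iR_{ii}}{\sqrt M}.$$
Both are bounded by Eq. (15). Let $f$ be row $i$ of $W^t$, padded with zeros when it is indexed by all $k\ne i$. A superscript $(i)$ refers to the problem with $x_i$ frozen at zero. That problem is independent of $f$.

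**Lemma 3.** *The differences $d_1-d_1^{(i)}$ and $\|y\|-\|y^{(i)}\|$ are $\tilde O(n^{-1/2})$. Moreover,*
$$g_i+d_1\eta(g_i)=\langle f,y^{(i)}\rangle+\tilde O(n^{-1/2}), \tag{19}$$
$$\Gamma_{ii}^{-1}=1+d_1\eta'(g_i)+\tilde O(n^{-1/2}),\qquad\Gamma_{ki}=\tilde O(n^{-1/2})\quad(k\ne i). \tag{20}$$
*The symmetric statements hold for columns.*

**Proof.** Setting $x_i=0$ lowers $L$ by $O(1)$. So $z^{(i)}$ is within $r_0/2$ of $\hat z$, and Eqs. (15) and (16) also hold for the reduced problem. By independence and the Hanson–Wright inequality [19],
$$\|\Gamma^{(i)}f\|_\infty=\tilde O(1),\qquad f^\top R^{(i)}f=\sum_aR^{(i)}_{aa}+\tilde O(1).$$

The fields other than $g_i$ solve $g_{-i}=J^{(i)}z(g_{-i})+x_if$. Try $\tilde g=g^{(i)}+x_i\Gamma^{(i)}f$. Taylor expansion gives, in Euclidean norm,
$$z(\tilde g)=z^{(i)}+x_iR^{(i)}f+\tilde O(1/n).$$
Thus $\tilde g$ solves the equation up to $\tilde O(n^{-1/2})$. By Eq. (16),
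$$\hat z_{-i}=z^{(i)}+x_iR^{(i)}f+\tilde O(1/n),\qquad\|g_{-i}-g^{(i)}\|_\infty=\tilde O(n^{-1/2}).$$
This gives the estimate on $\|y\|$. Substitution in $g_i=\langle f,y\rangle-w\sqrt Mx_i$ gives Eq. (19) with $d_1^{(i)}$ in place of $d_1$.

Let $R^{[i]}$ and $\Gamma^{[i]}$ be built from $J^{(i)}$ and the true fields $g_{-i}$. Then
$$R^{[i]}-R^{(i)}=\Gamma^{[i]\top}(\Delta_{-i}-\Delta^{(i)})\Gamma^{(i)}$$
has norm $\tilde O(1/n)$. Hence $\|\Gamma^{[i]}f\|_\infty=\tilde O(1)$ and $f^\top R^{[i]}f=f^\top R^{(i)}f+\tilde O(1)$.

The Schur complement formulas read
$$R_{ii}^{-1}=\Delta_{ii}^{-1}+w\sqrt M-f^\top R^{[i]}f,\qquad\Gamma_{-i,i}=R_{ii}\Gamma^{[i]}f .$$
They also show that $R_{-i,-i}-R^{[i]}$ has rank at most one. This gives $d_1-d_1^{(i)}=\tilde O(n^{-1/2})$, and then Eq. (20). ∎

By Eq. (19), w.o.p. all fields lie in $[-U,U]$ with $U=\log^Cn$. Let $F$ be the empirical distribution function of the row fields, and let $\langle\cdot\rangle$ denote an average over them.

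**Lemma 4.** *We have $\mathbb E|d_j|=\tilde O(n^{-1/3})$ and $\mathbb E\int_{-U}^U(F-\Phi)^2=\tilde O(n^{-2/3})$. The same holds for the column fields.*

In expectations, $d_j$ and other quantities that are bounded w.o.p. are set to zero on the exceptional event.

**Proof.** *The mean.* Item 3 of Proposition 2 gives $\sup|F-\Phi|=o(1)$ w.o.p. In particular some $g_i$ is $o(1)$. Since $0<\Gamma_{ii}\le C$ and $\eta'$ is largest at zero, Eq. (20) shows that $s\mapsto s+d_1\eta(s)$ is strictly increasing.

The entries of $y^{(i)}$ are $O(n^{-1/2})$. Applying the Berry–Esseen theorem conditionally in Eq. (19) gives, uniformly in $s$,
$$\mathbb EF(s)=\mathbb E\,\Phi\Big(\frac{s+d_1\eta(s)}{\|y\|}\Big)+\tilde O(n^{-1/2}). \tag{21}$$

*The variance.* Let $\Upsilon$ be a smooth step that rises from 0 to 1 on $[0,1]$. Put $h=n^{-1/3}$ and $F_h(s)=\langle\Upsilon((s-g)/h)\rangle$. Then
$$\int\|\nabla_gF_h(s)\|^2\,ds\le\frac C{nh}.$$
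By Eqs. (15), (17) and (18), with norms taken in $L^2[-U,U+1]$,
$$\sum_{i,a}\|\partial_{ia}F_h\|^2\le\frac C{nh},\qquad\|\partial_{ia}^2F_h\|^2\le\frac C{n^3h}+\frac C{n^4h^3}.$$
The second bound holds throughout the range $[-\log n,\log n]$ of the entry. Taylor's formula and the Efron–Stein inequality give $\mathbb E\|F_h-\mathbb EF_h\|^2=\tilde O(n^{-2/3})$.

We have $F_h(s)\le F(s)\le F_h(s+h)$. By Eq. (21), the expectations of the two outer terms differ by $O(h)$. Therefore
$$\mathbb E\int_{-U}^U(F-\mathbb EF)^2=\tilde O(n^{-2/3}). \tag{22}$$

*An a priori bound.* Let $\ell_1=\|x\|-1$, $\ell_2=\|y\|-1$ and $\vartheta=(\ell_1,\ell_2,d_1,d_2)$. W.o.p. we have $\ell_j=o(1)$, $\langle\eta\rangle\ge1/2$ and $\langle g\rangle=o(1)$. The last estimate uses $\sup|F-\Phi|=o(1)$ and $\|g\|=\|J\hat z\|\le C\sqrt n$.

Multiply Eq. (19) by $d_1$, average over $i$, and take expectations. Replacing $d_1$ by $d_1^{(i)}$ on the right shows that the right side is $\tilde O(n^{-1/2})$. Thus $\mathbb Ed_1^2\le o(\mathbb E|d_1|)+\tilde O(n^{-1/2})$. Treating $d_2$ in the same way,
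$$\mathbb E|\vartheta|^2\le o(\mathbb E|\vartheta|)+\tilde O(n^{-1/2}). \tag{23}$$

*Self-consistency.* Write $\approx$ for equality up to an error whose $L^1$ norm is $o(\mathbb E|\vartheta|)+\tilde O(n^{-1/3})$. Bars denote expectations. For $\varphi=\eta^2$ or $\varphi=\eta'$, integration by parts and Eqs. (21)–(23) give
$$\langle\varphi\rangle\approx\mathbb E\varphi(Z)+\bar\ell_2\,\mathbb E[Z\varphi']-\bar d_1\,\mathbb E[\eta\varphi'].$$
Put $\varrho=\sqrt{N/M}$. We have $\|x\|^2=\langle\eta^2\rangle$, and Eq. (20) gives $d_2\approx\varrho(w-\langle\eta'\rangle+\kappa d_1)$. With $\chi=\mathbb E\eta^2\eta'>0$, Eq. (6) yields
$$\ell_1\approx\frac\kappa2\bar\ell_2-\chi\bar d_1,\qquad d_2\approx\varrho\Big(\frac w2\bar\ell_2-\frac\kappa2\bar d_1+\kappa d_1\Big). \tag{24}$$
Taking expectations, $(\bar\ell_1,\bar d_2)^\top\approx B(\varrho)(\bar\ell_2,\bar d_1)^\top$, where
$$B(\varrho)=\begin{pmatrix}\kappa/2&-\chi\\ \varrho w/2&\varrho\kappa/2\end{pmatrix}.$$
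The column equations give the reverse relation with $B(1/\varrho)$. The product $B(\varrho)B(1/\varrho)$ has positive determinant and trace at most $\kappa^2/2$. Hence
$$\det\big(1-B(\varrho)B(1/\varrho)\big)\ge1-\kappa^2/2,$$
and so $\bar\vartheta\approx0$.

Equation (24) and its counterpart now give $\ell_j\approx0$ and $d_j\approx\kappa^2d_j$. Thus $\vartheta\approx0$, which implies $\mathbb E|\vartheta|=\tilde O(n^{-1/3})$. Equations (21) and (22) finish the proof. ∎

### Proof of Theorem 2

Let $z'\in\mathcal X$ be ordered like $\hat z$. Since $g=J\hat z$,
$$L^*-L(z')=-\tfrac12(z'-\hat z)^\top J(z'-\hat z)+\sum_k\frac{D(\sqrt{N_k}\,z'_k,\,g_k)}{\sqrt{N_k}} .$$
By Eq. (7), the first term is at most a constant times the second.

The row of rank $i$ has rescaled coordinate $\sqrt3\,i/N+O(1/n)$. In the integral of Eq. (7), a level $s$ therefore contributes only for ranks between $NF(s)$ and $N\Phi(s)+O(1)$. Each contribution is at most $C(|F(s)-\Phi(s)|+1/n)$, and all levels involved lie in $[-U,U]$. So the rows contribute at most
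$$C\sqrt n\int_{-U}^U\big(|F-\Phi|+1/n\big)^2 ,$$
and similarly for the columns. By Lemma 4 and Markov's inequality, with probability tending to one,
$$0\le L^*-b-H^*\le L^*-L(z')\le n^{-1/6}\log^Cn. \tag{25}$$

At $t=1$, multiplying by $\sigma\nu_N\nu_M=O(n^3)$ gives the bound on the cost. By Proposition 2 and Eq. (25), both $z'$ and every optimal point of $\mathcal X$ are within $n^{-1/3}\log^Cn$ of $\hat z$. Multiplying by $\nu_N/\sqrt N$ or $\nu_M/\sqrt M$, both $O(n)$, gives the bound on the ranks. ∎

## X. Derivation of the skewness correction

Differentiating Eq. (17) gives
$$\partial^2L^*=(y_a\mathbf 1_i+x_i\mathbf 1_a)^\top R\,(y_a\mathbf 1_i+x_i\mathbf 1_a).$$
Differentiating again, with $\partial R=-R\,\partial(\Delta^{-1}-J)\,R$, gives
$$\partial^3L^*=6\,\partial x_i\,\partial y_a+\sum_k\frac{\eta''(g_k)}{\sqrt{N_k}}(\partial g_k)^3 .$$
By Eq. (20), we have $\partial g_i=\Gamma_{ii}y_a+\tilde O(1/n)$ and $\partial g_a=\Gamma_{aa}x_i+\tilde O(1/n)$. Every other $\partial g_k$ is $\tilde O(1/n)$, and together they contribute $\tilde O(n^{-5/2})$.

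By Lemma 4, $\max_k|\Gamma_{kk}-1|\to0$ in probability, and the empirical laws of the fields tend to the standard normal law. Summing over the entries,
$$\sum_{i,a}\partial_{ia}^3L^*=6(\mathbb E\eta\eta')^2+(\varrho+\varrho^{-1})\,\mathbb E\eta''\,\mathbb E\eta^3+o_{\mathbb P}(1)=\frac{27}{8\pi}+o_{\mathbb P}(1), \tag{26}$$
because $\eta''$ is odd. By Eq. (18), the sum is also bounded w.o.p.

### Proof of Theorem 1 and the Corollary

Let $k_3=\mathbb EW_{11}^3=-\mu_3/\sigma^3$. Fix $\tau\in\mathbb R$ and $\theta\in\{0,3/4\}$, and set
$$\Theta=\exp\big[\mathrm i\tau(L^*-b-\omega-\theta S)\big],\qquad\varphi(t)=\mathbb E\,\Theta(W^t).$$
The function $\Theta$ is Lipschitz, and $W^t$ has a density for $t<1$. So $\varphi$ is absolutely continuous, with
$$\varphi'(t)=\sum_{i,a}\mathbb E\big[\dot W^t_{ia}\,\partial_{ia}\Theta\big],$$
where the dot denotes the derivative in $t$.

Expand $\partial_{ia}\Theta$ to second order in $W^t_{ia}$ around zero. The event that Eq. (18) holds on all of $[-\log n,\log n]$ depends only on the other entries. On this event $|\partial_{ia}^4\Theta|\le Cn^{-5/2}$. Its complement, and values of the entry outside the interval, contribute negligibly. The relevant moments are
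$$\mathbb E\dot W^t_{ia}=\mathbb E\,\dot W^t_{ia}W^t_{ia}=0,\qquad\mathbb E\,\dot W^t_{ia}(W^t_{ia})^2=\tfrac12k_3\sqrt t .$$
Equation (18) also gives $\partial_{ia}^3\Theta=\mathrm i\tau\Theta\,\partial_{ia}^3L^*+O(n^{-5/2})$. Moving the evaluation point back from zero to $W^t_{ia}$ costs $O(n^{-5/2})$ per entry in expectation. With Eq. (26), we obtain
$$\varphi'(t)=\mathrm i\tau\,\frac{27k_3\sqrt t}{32\pi}\,\varphi(t)+\frac{o(1)}{\sqrt{t(1-t)}},$$
uniformly in $t$. Integration yields
$$\varphi(1)=\exp\Big(\mathrm i\tau\frac{9k_3}{16\pi}\Big)\varphi(0)+o(1).$$

By Eq. (25), we may replace $L^*-b$ by $H^*$ at both endpoints. Proposition 1 then gives
$$H^*(W)-\theta S(W)-\omega-\frac{9k_3}{16\pi}\Longrightarrow\begin{cases}\mathcal N(0,V),&\theta=0,\\ \mathcal N(0,V_0),&\theta=3/4.\end{cases}$$
Theorem 1 follows from the case $\theta=0$, Eq. (1), and $\nu_N\nu_M\sim(NM)^{3/2}/3$.

For binary entries, $\hat p-p=-\sigma S(W)/\sqrt{NM}$. Hence
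$$\bar E(\hat p)-\bar E(p)=-\frac\sigma4(NM)^{3/2}S(W)+o_{\mathbb P}(n^3).$$
The Corollary follows from the case $\theta=3/4$. ∎

## References

[1] W. Atmar and B. D. Patterson, *Oecologia* **96**, 373 (1993).

[2] M. S. Mariani, D. Mazzilli, A. Patelli and F. Morone, Ranking species in complex ecosystems through nestedness maximization, arXiv:2308.00986.

[3] D. J. Thouless, P. W. Anderson and R. G. Palmer, *Philos. Mag.* **35**, 593 (1977).

[4] C. Payrató-Borràs, L. Hernández and Y. Moreno, *Phys. Rev. X* **9**, 031024 (2019).

[5] R. E. Burkard and U. Fincke, *Discrete Appl. Math.* **12**, 21 (1985); J. B. G. Frenk, M. van Houweninge and A. H. G. Rinnooy Kan, *Math. Oper. Res.* **10**, 100 (1985).

[6] W. T. Rhee, *Math. Oper. Res.* **16**, 223 (1991).

[7] G. Paul, J. Shao and H. E. Stanley, arXiv:1101.0779.

[8] G. Mordant, arXiv:2608.05123.

[9] H.-B. Chen, V. Issa and J.-C. Mourrat, arXiv:2606.16636; J. Boursier and J.-C. Mourrat, arXiv:2610.18350; H.-B. Chen, F.-H. Ho and V. Issa, arXiv:2610.18744.

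[10] B. Huang and M. Sellke, arXiv:2308.09677.

[11] W.-K. Chen, P. Dey and D. Panchenko, *Probab. Theory Relat. Fields* **168**, 41 (2017).

[12] D. Slepian, *Bell Syst. Tech. J.* **41**, 463 (1962); S. Chevet, *Séminaire sur la géométrie des espaces de Banach*, exp. 19 (1977–78); Y. Gordon, *Israel J. Math.* **50**, 265 (1985).

[13] A. Montanari and E. Richard, *IEEE Trans. Inf. Theory* **62**, 1458 (2016).

[14] E. Bolthausen, *Commun. Math. Phys.* **325**, 333 (2014); Y. M. Lu, Householder dice, *IEEE Trans. Inf. Theory* **67** (2021).

[15] M. Celentano, Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, *Ann. Probab.* **52** (2024).

[16] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, *Proc. Natl. Acad. Sci. USA* **110**, 14557 (2013).

[17] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.

[18] A. Knowles and J. Yin, *Commun. Pure Appl. Math.* **66**, 1663 (2013).

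[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013); R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
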